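# When should a moving target move? Event-triggered threshold switching against an attacker who listens to false alarms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random detector threshold limits stealthy sensor attacks only while it is secret. If alarms can be observed, noise tests the threshold for the attacker at no risk. We study a Bayesian game in which the attacker listens and then attacks in one period of its choice. Threshold changes are unobserved and costly, except that a change made while handling an alarm is free. We determine the long-horizon equilibrium cost exactly, over all history-dependent policies and for any number of attacker types. It is attained by a simple rule: draw a candidate threshold, and adopt it if it or the current threshold was exceeded in the last period. We give an approximation scheme for the optimal distribution, and a closed form when the types have proportional impacts. For smooth models with freely chosen thresholds, the saving over the best fixed threshold is asymptotically inversely proportional to the switching cost, with an explicit constant. Policies that ignore the measurements save at most an exponentially small amount.

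## I. Introduction

An attacker who knows the threshold of an anomaly detector can shape false sensor data to stay just below it. Umsonst, Sarıtaş, Dán and Sandberg [1] therefore propose a moving target defense (MTD) that draws a new threshold in every period. They solve the game for one period. They also note that reconfiguration is costly and will be infrequent, but this cost is not part of their game.

Infrequent switching creates a leak. The attacker of [1] can compute the detector output. If it also notices alarms, every large noise excursion tells it on which side the threshold lies. It can wait for a large excursion that raises no alarm and then attack safely. We therefore ask when the threshold has to move, and what the MTD is worth once its secrecy is paid for.

### A. Contribution

We extend the game of [1] to $T$ periods. A false alarm costs $c_F$, and changing the threshold after a period without alarm costs $c_S$. The attacker sees alarms but not changes, and its attack lasts one period.

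1. The equilibrium cost converges, with error $O(T^{-1/2})$, to the minimum of the cost in [1] plus $\frac{c_S}{2}\mathbb E|1/\tau-1/\tau'|$. Here $\tau,\tau'$ are the mean times between false alarms of two independently drawn thresholds. An event-triggered rule attains the limit (Theorem 1).
2. Although this minimization is nonconvex, one minimum cut solves it to any given relative accuracy. For proportional impacts we obtain a closed form, and a necessary and sufficient condition for an MTD to pay (Theorem 2).
3. For smooth models with freely chosen thresholds, the long-horizon saving is asymptotic to $\Gamma c_F/c_S$ as $c_S\to\infty$, with $\Gamma$ explicit (Theorem 3). Time-triggered policies, even with secret random clocks, save exponentially little (Theorem 4). If reconfigurations are visible, nothing is saved in the long run once $c_S\ge c_F$ (Proposition 2).

### B. Related Work

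The closest work is [1], whose equilibrium cost we recover for $c_S=0$. Dritsoula *et al.* [2] and Loiseau and Roussillon [3] solve one-shot classification games with random thresholds. We borrow from [3] the description of a detector by the payoffs it concedes to each type. Ghafouri *et al.* [4] charge for threshold changes, but their attacker knows the schedule.

The timing of costly moves is studied by Li and Zheng [5], by Dilmé and Garrett [6] for inspections, and by Damera and Baras [7] for re-keying. Lin [8] solves a patrolling game against an attacker who watches and waits. Higgins *et al.* [9] trigger an MTD by anomalies in order to expose an attack in progress. These works do not treat a secret threshold that leaks through nominal data.

Preserving a distribution with few switches is an idea from online learning [10], [11], and our rule is a coupling in that spirit. Our main contribution is the converse, which shows that no history-dependent policy does better in the long run.

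### C. Notation

We write $x_+=\max\{x,0\}$, and $\mathbf 1_B$ for the indicator of $B$. Unless limits are shown, sums over $j$ run from $2$ to $m$ and maxima over $j$ from $1$ to $m$.

## II. System Model

### A. Plant and Detector Model

The plant, Kalman filter and detector are those of [1], so nominal residuals are independent standard Gaussian vectors. Time is divided into periods $t=1,\dots,T$ of equal length. The detector restarts from the same state in each period, which motivates the following assumption.

**Assumption 1.** Without an attack, the peaks $Y_1,\dots,Y_T$ of the detector output in the periods are independent and identically distributed.

The available thresholds are $J_1<\dots<J_m$. Let $u_i=\mathbb P(Y_t>J_i)=1/\tau_i$, where $\tau_1<\dots<\tau_m$ are measured in periods. The *level* $L_t$ is the least $j$ with $Y_t\le J_j$, or $m+1$ if there is none. With $u_0=1$,
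$$\Delta_j:=\mathbb P(L_t=j)=u_{j-1}-u_j,\qquad 1\le j\le m .$$
If threshold number $\theta_t$ is in use, the alarm indicator is $A_t=\mathbf 1_{\{L_t>\theta_t\}}$. A period with $A_t=0$ is called *quiet*.

### B. Attacker Model

Type $\phi\in\{1,\dots,n_\phi\}$ has prior $\pi_\phi>0$. Any remaining probability represents the absence of an attacker. As in [1, Proposition 1], an attack amounts to choosing a level $j\le m$. It yields $\mathcal I_j^\phi$ if $j\le\theta_t$ and zero otherwise, where $0<\mathcal I_1^\phi<\dots<\mathcal I_m^\phi$. Put $\bar{\mathcal I}_j=\sum_\phi\pi_\phi\mathcal I_j^\phi$.

**Assumption 2.** Before period $t$, the attacker knows $\mathcal F_t=\sigma(L_k,A_k:k<t)$. It attacks once, for one period, and uses this information to choose the period $\zeta\le T$ and the level $j$.

Its expected payoff is $\mathfrak p_\phi=\mathbb E[\mathcal I^\phi_j\mathbf 1_{\{j\le\theta_\zeta\}}]$.

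### C. Defender Model

A *policy* determines $\theta_t$ from $L_1,\dots,L_{t-1}$ and private randomness that is independent of the levels. We set $\theta_{T+1}=\theta_T$.

**Assumption 3.** An alarm costs $c_F>0$, which includes re-arming the detector with any threshold. Changing the threshold after a quiet period costs $c_S\ge0$.

As in [1], the defender pays the expected attack payoff plus the operating cost under nominal conditions. The latter is now
$$\mathfrak n_T=\frac1T\sum_{t=1}^T\Big(c_F\,\mathbb P(A_t=1)+c_S\,\mathbb P(A_t=0,\ \theta_{t+1}\ne\theta_t)\Big).$$

### D. Discussion of the System Model

False alarms are costly because they cause inspections or shutdowns, which an attacker with access to the sensors may well notice. A threshold change takes place outside the control loop and is easier to conceal. Proposition 2 treats visible changes. Remarks 1 and 2 state what remains true if every change is charged or if attacks span several periods.

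## III. Problem Formulation

The worst-case cost of a policy is
$$\mathfrak c_T=\mathfrak n_T+\sum_\phi\pi_\phi\max\mathfrak p_\phi ,$$
where each maximum is over the strategies of type $\phi$. Let $V_T$ be the minimum of $\mathfrak c_T$ over all policies.

The attacker does not influence $\mathfrak n_T$, so the game is strategically equivalent to a finite zero-sum game. Hence Bayesian Nash equilibria exist, and the defender's cost in each of them is $V_T$.

The fixed threshold $J_i$ costs $H_i=c_Fu_i+\bar{\mathcal I}_i$. Our benchmark is $H^*=\min_iH_i$.

**Problem 1.** Find $\lim_{T\to\infty}V_T$ and a policy that attains it.

**Problem 2.** Compute this policy and decide whether it improves on $H^*$.

**Problem 3.** Determine how much can be saved when switching is expensive.

## IV. Static Formulation

We describe a distribution $p$ over thresholds by its tails $s_j=\sum_{i\ge j}p_i$, which range over
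$$\mathbb S=\{s:1=s_1\ge s_2\ge\dots\ge s_m\ge0\}.$$
Define
$$F(s)=u_1-\sum_j\Delta_js_j,\qquad D(s)=\sum_j\Delta_js_j(1-s_j),\qquad M(s)=\sum_\phi\pi_\phi\max_js_j\mathcal I_j^\phi .$$
Here $F$ is the false alarm probability, and $c_FF+M$ is the worst-case cost in [1]. For independent $\theta,\xi\sim p$ we have $D(s)=\frac12\mathbb E|u_\theta-u_\xi|$. We will show that the dynamic game reduces to
$$V=\min_{s\in\mathbb S}C(s),\qquad C(s)=c_FF(s)+c_SD(s)+M(s).\tag{1}$$

We first rewrite (1). The function
$$g(x)=x\big(c_F-c_S(1-x)\big)_+$$
is nondecreasing and convex on $[0,1]$, with $g(1)=c_F$. For $x\in\{1\}\times[0,1]^{m-1}$, put
$$\widetilde C(x)=c_Fu_1-\sum_j\Delta_jg(x_j)+M(x).$$

**Lemma 1.** We have $\min\widetilde C=V$. Given $x$, let
$$v_\phi=\max_jx_j\mathcal I_j^\phi,\qquad \bar x_j=\min\Big\{1,\min_\phi \frac{v_\phi}{\mathcal I_j^\phi}\Big\},\qquad s_j=\bar x_j\mathbf 1_{\{c_S(1-\bar x_j)<c_F\}}.$$
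Then $\bar x,s\in\mathbb S$ and $C(s)\le\widetilde C(\bar x)\le\widetilde C(x)$.

*Proof.* Both vectors are nonincreasing and have first entry $1$. We have $\bar x\ge x$ and $M(\bar x)=M(x)$, so $\widetilde C(\bar x)\le\widetilde C(x)$. Moreover, $s_j(c_F-c_S(1-s_j))=g(\bar x_j)$ and $M(s)\le M(\bar x)$, so $C(s)\le\widetilde C(\bar x)$. Finally, $\widetilde C\le C$ on $\mathbb S$. ∎

## V. Event-Triggered MTD

### A. An Illustrative Example

Take two thresholds, one type, and the distribution $p_2=\mathcal I_1/\mathcal I_2$ of [1]. Suppose that the defender economizes by keeping each draw for two periods.

The attacker waits until the first period of a pair has level $2$ and is quiet. It then attacks at level $2$ without risk. Each pair offers this opportunity with probability $\Delta_2p_2$, so its payoff tends to $\mathcal I_2$ as $T\to\infty$. The defender suffers the full impact of the high threshold and has more false alarms as well.

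Periods of level $1$, on the other hand, reveal nothing. This suggests switching only after informative periods.

### B. A Rule That Keeps the Threshold Secret

**Definition 1.** Let $s\in\mathbb S$ have distribution $p$. The policy $\mathrm{ET}(s)$ draws $\theta_1,\xi_1,\xi_2,\dots$ independently from $p$ and, for $t<T$, sets
$$\theta_{t+1}=\begin{cases}\xi_t,&\text{if }\min\{\theta_t,\xi_t\}<L_t,\\ \theta_t,&\text{otherwise.}\end{cases}$$

**Lemma 2.** Under $\mathrm{ET}(s)$, the conditional law of $\theta_t$ given $\mathcal F_t$ is $p$ for all $t\le T$, and $\mathfrak c_T\le C(s)$.

*Proof.* We use induction on $t$, the case $t=1$ being clear. Given $\mathcal F_t$ and $L_t=j$, the variables $\theta_t$ and $\xi_t$ are independent with law $p$. After an alarm, $\theta_{t+1}=\xi_t$ has law $p$.

The event $\{A_t=0,\theta_{t+1}=i\}$ equals $\{\theta_t\ge j,\xi_t=i\}$ if $i<j$, and $\{\theta_t=i,\xi_t\ge j\}$ if $i\ge j$. In both cases it has probability $s_jp_i$. So the law is also $p$ after a quiet period.

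It follows that type $\phi$ obtains at most $\max_js_j\mathcal I_j^\phi$ whenever it attacks, and that alarms have probability $F(s)$. A paid change requires $\xi_t<L_t\le\theta_t$, which has probability $D(s)$. ∎

Since $D(s)\le\sum_j\Delta_j(1-s_j)\le F(s)$, paid changes are no more frequent than false alarms.

### C. Best Responses to an Arbitrary Policy

A general policy may let the attacker's belief drift, or give up secrecy on some histories. We control such policies through the attacker's continuation payoff, which cannot fluctuate much on average even if the belief does. Let
$$\mu_{t,j}=\mathbb P(\theta_t\ge j\mid\mathcal F_t),\qquad B_{t,j}=\{L_t=j,\ A_t=0\}.$$
Since $L_t$ is independent of $(\mathcal F_t,\theta_t)$,
$$\mathbb P(A_t=1\mid\mathcal F_t)=F(\mu_t),\qquad \mathbb P(B_{t,j}\mid\mathcal F_t)=\Delta_j\mu_{t,j}.\tag{2}$$

**Lemma 3.** For every policy there are $\mathcal F_t$-measurable vectors $S_t\in\mathbb S$ and random variables $e_{t,j}\ge0$ such that, for $t\le T$ and $2\le j\le m$:

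1. $\mu_{t,j}\le S_{t,j}$;
2. $\sum_\phi\pi_\phi\max\mathfrak p_\phi\ge\mathbb EM(S_t)$;
3. $\sum_{t<T}\mathbb E(S_{t+1,j}-S_{t,j})^2\le1$;
4. $\sum_{t\le T}\mathbb Ee_{t,j}\le2\sqrt{T\Delta_j}$, and
$$\mathbb P(B_{t,j},\ \theta_{t+1}\ne\theta_t\mid\mathcal F_t)\ge\Delta_j\mu_{t,j}(1-S_{t,j})-e_{t,j}.\tag{3}$$

*Proof.* Attacking in period $t$ gives type $\phi$ the conditional payoff $X_t^\phi=\max_j\mu_{t,j}\mathcal I_j^\phi$. Consider the Snell envelope [12],
$$W_T^\phi=X_T^\phi,\qquad W_t^\phi=\max\{X_t^\phi,\ \mathbb E[W_{t+1}^\phi\mid\mathcal F_t]\}.$$
It is a supermartingale with $W_t^\phi\ge X_t^\phi\ge\mathcal I_1^\phi$. Backward induction gives $\max\mathfrak p_\phi=W_1^\phi\ge\mathbb EW_t^\phi$. Define
$$S_{t,j}=\min\{1,\min_\phi W_t^\phi/\mathcal I_j^\phi\}.$$
Then $S_t\in\mathbb S$, and statements 1 and 2 hold.

A minimum of supermartingales is a supermartingale. Hence $Z_t=1-S_{t,j}$ is a submartingale with values in $[0,1]$, and
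$$\mathbb E[Z_{t+1}^2-Z_t^2]=\mathbb E(Z_{t+1}-Z_t)^2+2\,\mathbb E[Z_t(Z_{t+1}-Z_t)]\ge\mathbb E(Z_{t+1}-Z_t)^2 .$$
Summing over $t$ gives statement 3.

Let $t<T$. We have $B_{t,j}\in\mathcal F_{t+1}$, and $\theta_t\ge j$ on this event. The left side of (3) is therefore at least
$$\mathbb P(B_{t,j},\theta_{t+1}<j\mid\mathcal F_t)=\mathbb E[\mathbf 1_{B_{t,j}}(1-\mu_{t+1,j})\mid\mathcal F_t]\ge\mathbb E[\mathbf 1_{B_{t,j}}(1-S_{t+1,j})\mid\mathcal F_t].$$
By (2), this proves (3) with $e_{t,j}=\mathbb E[\mathbf 1_{B_{t,j}}|S_{t+1,j}-S_{t,j}|\mid\mathcal F_t]$. The Cauchy–Schwarz inequality and statement 3 give $\sum_{t<T}\mathbb Ee_{t,j}\le\sqrt{T\Delta_j}$. For $t=T$, take $e_{T,j}=\Delta_j\le\sqrt{T\Delta_j}$. ∎

### D. The Equilibrium Cost (Problem 1)

**Theorem 1.** Under Assumptions 1–3, for every $T$,
$$V-2c_S\sum_j\sqrt{\Delta_j/T}\ \le\ V_T\ \le\ V .$$
If $s^*$ solves (1), then $\mathrm{ET}(s^*)$ has worst-case cost at most $V$ for every $T$.

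*Proof.* Lemma 2 gives the upper bound and the last claim.

Now fix any policy. For each $t$, the events $B_{t,j}$ are disjoint, and a change on any of them is paid. By (2) and (3), the conditional operating cost of period $t$ is at least
$$c_Fu_1-\sum_j\Delta_j\,\mu_{t,j}\big(c_F-c_S(1-S_{t,j})\big)-c_S\sum_je_{t,j}.$$
Because $0\le\mu_{t,j}\le S_{t,j}$, we have $\mu_{t,j}(c_F-c_S(1-S_{t,j}))\le g(S_{t,j})$. Averaging over $t$ and using statements 2 and 4 of Lemma 3 gives
$$\mathfrak c_T\ge\frac1T\sum_{t=1}^T\mathbb E\widetilde C(S_t)-2c_S\sum_j\sqrt{\Delta_j/T}.$$
By Lemma 1, $\widetilde C(S_t)\ge V$. ∎

Thus, in the long run, the defender gains nothing by tolerating a partial leak, however expensive switching is.

**Corollary 1.** The switching costs for which $V<H^*$ form an interval $[0,c_S^*)$, possibly empty. If $H^*=H_k$ for some $k<m$, and $\rho=\min_\phi\mathcal I_k^\phi/\mathcal I_{k+1}^\phi$, then $c_S^*\ge c_F/(1-\rho)$.

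*Proof.* The value $V$ is continuous and nondecreasing in $c_S$. The distribution $p_k=1-\rho$, $p_{k+1}=\rho$ has $C=H_k-\Delta_{k+1}\rho(c_F-c_S(1-\rho))$. ∎

**Remark 1.** Suppose that changes after alarms also cost $c_S$. Our lower bounds remain valid. For an upper bound, adopt $\xi_t$ when exactly one of $\theta_t,\xi_t$ is below $L_t$. The calculation for quiet periods in Lemma 2 then applies symmetrically to alarms, and changes have probability $2D(s)$. Writing $V(c_S)$ for (1), the equilibrium cost lies between $V(c_S)-O(T^{-1/2})$ and $V(2c_S)$. We do not determine it exactly.

**Remark 2.** With a stateless detector, $\mathrm{ET}(s)$ can be run with periods of one sample. Lemma 2 only needs $L_t$ to be conditionally independent of $(\theta_t,\xi_t)$ given $\mathcal F_t$. Hence an attack with levels $j_1,\dots,j_N$, chosen at any launch time, stays undetected with probability $\prod_ks_{j_k}\le s_{\max_kj_k}$. The guarantee $C(s)$ therefore also covers such longer attacks, with $\mathcal I_j^\phi$ their largest impact under threshold $J_j$. We do not claim optimality in that setting.

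## VI. Computing an MTD Strategy (Problem 2)

### A. General Case

Since $D$ is concave, (1) is no longer a linear program. We use a graph construction of the kind introduced by Hochbaum and Naor [13]. Let $R=\max_\phi\mathcal I_m^\phi/\mathcal I_1^\phi$.

**Proposition 1.** Let $\eta>0$ and $K=\lceil\ln R/\ln(1+\eta)\rceil$. One minimum cut in a graph with $O(n_\phi mK)$ nodes and arcs yields $s\in\mathbb S$ with $C(s)\le(1+\eta)V$.

*Proof.* Put $h_k=(1+\eta)^{-k}$ for $0\le k\le K$, and $h_{K+1}=0$. By Lemma 1, $\widetilde C$ has a minimizer with entries in $[1/R,1]$. Round them up to the grid. This multiplies $M$ by at most $1+\eta$ and does not increase the nonnegative term $\widetilde C-M$. By Lemma 1, it suffices to minimize $\widetilde C$ on the grid. We use two kinds of nodes.

- For $j\ge2$ and $k\le K$, the node $(j,k)$ stands for $x_j\ge h_k$. Its weight is $-\Delta_j(g(h_k)-g(h_{k+1}))$.
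- For each number $w=h_k\mathcal I_j^\phi>\mathcal I_1^\phi$, the node $[\phi,w]$ stands for $v_\phi\ge w$. Its weight is $\pi_\phi(w-w^-)$, where $w^-$ is the next smaller such number for this type, or $\mathcal I_1^\phi$ if there is none.

Add the arcs $(j,k)\to(j,k+1)$, $[\phi,w]\to[\phi,w^-]$ and $(j,k)\to[\phi,h_k\mathcal I_j^\phi]$ whenever both ends exist.

Node sets with no outgoing arc correspond to grid vectors $x$ with bounds $v_\phi\ge\max_jx_j\mathcal I_j^\phi$, and equality is allowed. The weight of such a set plus $H_1$ equals $c_Fu_1-\sum_j\Delta_jg(x_j)+\sum_\phi\pi_\phi v_\phi$. A minimum-weight set with no outgoing arc is found by one minimum cut [14]. ∎

### B. Special Case: Proportional Impacts

Suppose that the vectors $\mathcal I^\phi$ are multiples of one another. This holds for a single type, and for the $\chi^2$ detector with the payoffs evaluated in [1]. Let $r_{ij}=\bar{\mathcal I}_i/\bar{\mathcal I}_j$.

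**Theorem 2.** For proportional impacts,
$$V=\min_i\Big\{H_i-\sum_{j=i+1}^m\Delta_j\,g(r_{ij})\Big\}.\tag{4}$$
If $i$ attains this minimum, a solution of (1) is given by $s_j=1$ for $j\le i$ and $s_j=r_{ij}\mathbf 1_{\{c_S(1-r_{ij})<c_F\}}$ for $j>i$. Moreover, $V<H^*$ if, and only if,
$$c_S<\max_{i<l}\frac{H^*-H_i+c_F\sum_{j=i+1}^l\Delta_jr_{ij}}{\sum_{j=i+1}^l\Delta_jr_{ij}(1-r_{ij})}.\tag{5}$$

*Proof.* Here $M(x)=\max_jx_j\bar{\mathcal I}_j$. By Lemma 1, $V$ is the minimum over $v\in[\bar{\mathcal I}_1,\bar{\mathcal I}_m]$ of
$$v+c_Fu_1-\sum_j\Delta_j\,g(\min\{1,v/\bar{\mathcal I}_j\}).$$
Since $g$ is convex, this function is concave on each interval $[\bar{\mathcal I}_i,\bar{\mathcal I}_{i+1}]$. It is therefore minimized at some $v=\bar{\mathcal I}_i$. This gives (4), and Lemma 1 gives $s$.

Because $r_{ij}$ decreases in $j$, the sum in (4) equals $\max_{l\ge i}\sum_{j=i+1}^l\Delta_jr_{ij}(c_F-c_S(1-r_{ij}))$. Solving $V<H^*$ for $c_S$ gives (5). ∎

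The optimal distribution has the form found in [1, Theorem 2], with its upper tail collected on one threshold.

## VII. Expensive Switching (Problem 3)

### A. Event-Triggered Policies

We now let the defender choose its finite set of thresholds.

**Assumption 4.** On a compact interval $\mathcal J$ of thresholds, the alarm probability $u$ and the impacts $\mathcal I^\phi$ are positive and continuously differentiable, with $u'<0<(\mathcal I^\phi)'$. The function $H=c_Fu+\sum_\phi\pi_\phi\mathcal I^\phi$ has a unique minimizer $J^*$, which is interior.

Let $V^\circ$ be the infimum of $V$ over finite subsets of $\mathcal J$. Put $a_\phi=\mathcal I^\phi(J^*)$, $b_\phi=(\mathcal I^\phi)'(J^*)$ and $b=\sum_\phi\pi_\phi b_\phi$.

**Theorem 3.** Under Assumptions 1–4, $V^\circ<H(J^*)$ for every $c_S$, and
$$\lim_{c_S\to\infty}\frac{c_S}{c_F}\big(H(J^*)-V^\circ\big)=\Gamma:=\frac1{2b}\sum_{\phi,\psi}\pi_\phi\pi_\psi\min\{a_\phi b_\psi,\,a_\psi b_\phi\}.$$
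For proportional impacts, $\Gamma$ is half the expected impact at $J^*$.

*Proof.* The first claim is Corollary 1 for the thresholds $\{J^*,J^*+\eta\}$ with $\eta$ small. The last claim follows from $a_\phi b_\psi=a_\psi b_\phi$. We prove the limit in three steps.

*Step 1: quantiles.* Let $\epsilon=c_F/c_S<1$. Then $G(z)=z+\epsilon z(1-z)$ is a distribution function on $[0,1]$, and $g(1-\epsilon z)=c_F(1-G(z))$. For nondecreasing $Q:[0,1]\to\mathcal J$, define
$$\Psi(Q)=c_F\int_0^1u(Q(z))\,dG(z)+\sum_\phi\pi_\phi\sup_z\,(1-\epsilon z)\mathcal I^\phi(Q(z)).$$
Given thresholds and $s\in\mathbb S$, let $Q_s(z)=\max\{J_j:s_j\ge1-\epsilon z\}$. Since $u(Q_s(z))=u_1-\sum_j\Delta_j\mathbf 1_{\{s_j\ge1-\epsilon z\}}$,
$$\widetilde C(s)=c_F\int_0^1u(Q_s)\,dG+M(s).\tag{6}$$

If $Q$ is continuous and strictly increasing, apply (6) to the thresholds $Q(k/n)$ with tails $1-\epsilon k/n$, for $0\le k\le n$. Letting $n\to\infty$ gives $V^\circ\le\Psi(Q)$.

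Conversely, given thresholds and $s$, let $v_\phi=\max_js_j\mathcal I_j^\phi$ and
$$\widehat Q(z)=\max\{J\in\mathcal J:(1-\epsilon z)\mathcal I^\phi(J)\le v_\phi\text{ for all }\phi\}.$$
Then $\widehat Q\ge Q_s$, so $\Psi(\widehat Q)\le\widetilde C(s)$ by (6). Either $\widehat Q$ is constantly $\max\mathcal J$, or some type has $\mathcal I^\phi(\widehat Q(0))=v_\phi\ge(1-\epsilon)\mathcal I^\phi(\widehat Q(1))$. The derivatives of $\ln\mathcal I^\phi$ are bounded away from zero. Hence $\widehat Q(1)-\widehat Q(0)=O(\epsilon)$, uniformly in the thresholds and in $s$.

*Step 2: expansion.* Let $w_\phi=\pi_\phi b_\phi/b$ and $\ell_\phi=a_\phi/b_\phi$. Suppose that $Q=J_0+\epsilon y$, where $y$ stays uniformly bounded and $J_0\to J^*$ as $\epsilon\to0$. We have $c_Fu'(J^*)=-b$ and $G'=1+O(\epsilon)$. Continuous differentiability then gives
$$\Psi(Q)=H(J_0)+\epsilon b\Big[\sum_\phi w_\phi\sup_z\big(y(z)-\ell_\phi z\big)-\int_0^1y\,dz\Big]+o(\epsilon).\tag{7}$$

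We minimize the bracket by the usual duality argument for transport on the line. Order the types by decreasing $\ell_\phi$. Split $[0,1]$ into consecutive intervals of lengths $w_\phi$, and let $\ell(z)=\ell_\phi$ on the interval of type $\phi$.

Each supremum is at least the average over the corresponding interval, so the bracket is at least $-\int_0^1z\ell(z)\,dz$. Equality holds for $y^*(z)=\int_0^z\ell$, because the concave function $y^*(z)-\ell_\phi z$ is maximal throughout the interval of type $\phi$. As $\ell$ is nonincreasing,
$$b\int_0^1z\ell(z)\,dz=\frac b2\int_0^1\!\!\int_0^1\ell(\max\{z,z'\})\,dz\,dz'=\frac b2\sum_{\phi,\psi}w_\phi w_\psi\min\{\ell_\phi,\ell_\psi\}=\Gamma .$$

*Step 3: the two bounds.* Taking $Q=J^*+\epsilon y^*$ gives $V^\circ\le H(J^*)-\epsilon\Gamma+o(\epsilon)$.

For the converse, choose thresholds and $s$ with $\widetilde C(s)\le V^\circ+\epsilon^2$, and put $J_0=\widehat Q(0)$. By Step 1,
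$$H(J_0)+O(\epsilon)=\Psi(\widehat Q)\le V^\circ+\epsilon^2\le H(J^*)+\epsilon^2 .$$
Uniqueness of the minimizer gives $J_0\to J^*$. So (7) applies to $\widehat Q$ and yields $V^\circ\ge H(J^*)-\epsilon\Gamma+o(\epsilon)$. ∎

### B. Time-Triggered Policies

Call a policy *time-triggered* if the sequence $(\theta_t)$ is independent of the levels. This includes the periodic draws of [1], Markov switching and secret random holding times.

**Theorem 4.** Under Assumptions 1–3, every time-triggered policy satisfies
$$\mathfrak c_T\ge H^*\Big(1-e^{-c_S(1-1/\tau_1)/H^*}\Big)-2c_S\sum_j(T\Delta_j)^{-1/2}.$$

*Proof.* Now $L_t$ is independent of $(\mathcal F_t,\theta_t,\theta_{t+1})$. The left side of (3) is therefore at most $\Delta_j\mathbb P(\theta_{t+1}\ne\theta_t\mid\mathcal F_t)$. With $\nu_t=\max_j\mu_{t,j}(1-S_{t,j})$, we obtain
$$\mathbb P(\theta_{t+1}\ne\theta_t\mid\mathcal F_t)\ge\nu_t-\sum_je_{t,j}/\Delta_j .$$
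A change is paid whenever $L_t=1$. So the conditional switching cost is at least $c_S\Delta_1\nu_t-c_S\sum_je_{t,j}/\Delta_j$.

Condition on $\mathcal F_t$ and omit $t$. Put $v=M(S)$, so that $v\ge S_j\bar{\mathcal I}_j$ for every $j$. Let $v<y<H^*$. If $j$ is the first index with $\bar{\mathcal I}_j>y$, then $1-S_j\ge1-v/y\ge(y-v)/H^*$. Hence
$$\mathbb P(\bar{\mathcal I}_\theta>y)=\mu_j\le\frac{\nu H^*}{y-v}.$$
If there is no such index, this probability is zero. Since $c_Fu_\theta\ge H^*-\min\{\bar{\mathcal I}_\theta,H^*\}$,
$$c_FF(\mu)+v\ge H^*+v-\int_0^{H^*}\mathbb P(\bar{\mathcal I}_\theta>y)\,dy\ge H^*-\int_0^{H^*}\min\Big\{1,\frac{\nu H^*}{y}\Big\}dy .$$
The last integral equals $H^*\nu(1-\ln\nu)$, read as zero if $\nu=0$.

Add $c_S\Delta_1\nu$ and use $\nu(1-\ln\nu)-a\nu\le e^{-a}$ with $a=c_S\Delta_1/H^*$. This gives
$$c_FF(\mu_t)+M(S_t)+c_S\Delta_1\nu_t\ge H^*(1-e^{-a}).$$
Average over $t$, apply statements 2 and 4 of Lemma 3, and recall that $\Delta_1=1-1/\tau_1$. ∎

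The function $h\mapsto h(1-e^{-c/h})$ is increasing for $c>0$. Under Assumption 4 with $u<1$ on $\mathcal J$, the long-horizon saving of time-triggered policies over $H(J^*)$ is therefore $e^{-\Omega(c_S)}$, uniformly over finite sets of thresholds. The saving in Theorem 3 is of order $1/c_S$.

### C. Visible Reconfigurations

Suppose instead that a change after a quiet period requires a *reconfiguration*, which costs $c_S$. The attacker sees that it takes place but not its outcome, and it may leave the threshold unchanged.

**Proposition 2.** In this variant, the equilibrium cost tends to $H^*$ as $T\to\infty$ if $c_S\ge c_F$. If $c_S<c_F$ and $H^*=H_k$ for some $k<m$, it is below $H^*$ by a margin independent of $T$.

*Proof.* Include past reconfigurations in $\mathcal F_t$. Equation (2) and statements 1–3 of Lemma 3 hold with the same proofs. Fix $\delta\in(0,1)$ and let $i_t=\max\{j:S_{t,j}>1-\delta\}$.

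Suppose that $t<T$, $j>i_t$, and $B_{t,j}$ occurs with no reconfiguration after it. Then $\mu_{t+1,j}=1$, so $S_{t+1,j}-S_{t,j}\ge\delta$. By statement 3, this happens at most $m/\delta^2$ times in expectation. The expected number of reconfigurations is thus at least
$$\sum_{t\le T}\mathbb E\sum_{j=i_t+1}^m\Delta_j\mu_{t,j}-1-m/\delta^2 .$$
If $c_S\ge c_F$, then $c_FF(\mu_t)+c_S\sum_{j=i_t+1}^m\Delta_j\mu_{t,j}\ge c_Fu_{i_t}$. Also $M(S_t)\ge(1-\delta)\bar{\mathcal I}_{i_t}$. Every policy therefore costs at least $(1-\delta)H^*-c_S(1+m/\delta^2)/T$. Let $T\to\infty$ and then $\delta\to0$. A fixed threshold attains $H^*$.

For $c_S<c_F$, use the distribution in the proof of Corollary 1 and redraw independently whenever $L_t>k$. The threshold stays independent of $\mathcal F_t$, and the cost is at most $H_k-(c_F-c_S)\Delta_{k+1}\rho$. ∎

## VIII. Numerical Evaluation

We evaluate the formulas on the single-type matrix game of the four-tank example in [1], reading $\tau_j=10^j$, $1\le j\le6$, as numbers of periods. There $c_F=43200$, and the reported equilibrium implies $\mathcal I_j\approx266.8\,j$. The best fixed threshold is $J_3$, with $H^*=843.6$.

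| $c_S/c_F$ | $V$ from (4) | Thresholds used | Time-triggered lower bound, $T\to\infty$ |
|---|---|---|---|
| $0$ | 685.3 | $J_2,\dots,J_6$ | – |
| $0.1$ | 695.0 | $J_2,\dots,J_6$ | 835.2 |
| $1$ | 782.4 | $J_2,\dots,J_6$ | 843.6 |
| $2$ | 828.6 | $J_3,J_4,J_5$ | 843.6 |
| $\ge4$ | 843.6 | $J_3$ | 843.6 |

The first three rows use the distribution found in [1]. Independent draws from it change the threshold in about 74% of the periods. The event-triggered rule gives the same secrecy with one paid change per 445 periods.

At $c_S=0.1c_F$, the rule keeps about 94% of the saving available with free switching. In the long run, no time-triggered policy keeps more than 6%. By (5), an MTD pays exactly when $c_S<4c_F$.

## IX. Conclusions

We determined the long-horizon cost of threshold switching against an attacker who observes alarms and attacks for one period. When changes are concealed and re-arming is included in the alarm cost, secrecy adds one quadratic term to the one-period cost. The optimal rule restores the attacker's original belief after every informative period. With expensive switches, its benefit depends on both reacting to the measurements and concealing the changes.

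The exact value remains open when every change is charged, and when attacks span several periods. Remarks 1 and 2 give bounds for these cases.
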